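\documentclass[11pt,onecolumn,twoside]{IEEEtran}
\usepackage{amssymb,url,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}

\title{A Two-Square Proof of the Discrete Cram\'{e}r-Rao-type Bound and Stam's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For random variables on the nonnegative integers, Nishiyama proved a
Cram\'{e}r-Rao-type bound (when the variance is finite) and a Stam inequality.
We derive the first, including its equality case, from one identity for a sum of
two squares. The same identity gives his bound on the largest probability and
doubles the constant in his Stam inequality.
\end{abstract}

\section{Introduction}
For a sufficiently regular density $f$ on $\mathbb{R}$, the Fisher information is
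$I(f)=4\int_{\mathbb{R}}\bigl((\sqrt{f})'\bigr)^2\,\mathrm{d}x$. Its product with
the variance is at least $1$ by the Cram\'{e}r-Rao bound \cite{cramer,rao}, and so
is its product with the entropy power by Stam's inequality \cite{stam}.

S\'{a}nchez-Moreno, Y\'{a}\~{n}ez and Dehesa \cite{sanchez} studied the discrete
quantity in which the derivative of the square root becomes a difference.
Nishiyama \cite{nishiyama} proved analogues of both inequalities for it. His main
theorem is Theorem~\ref{th_cr} below. His proof, the only one we know in the
literature, sums by parts, applies the Cauchy-Schwarz inequality, estimates the
resulting weight by $(x+y)^2\leq 2(x^2+y^2)$, and expands a shifted second moment.
A separate argument then traces equality through the second estimate, where the
index equal to the mean is exceptional.

The closest general result is the bound on a difference of expectations by the
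Hellinger distance; see Dashti and Stuart \cite[Lemma 7.14]{dashti} and the
refinements in \cite{katsoulakis,nishiyama2}. Bounding the Fisher information by
means of test functions is also classical \cite{huber}. Our three test functions
correspond to the linear, sign and Wilcoxon scores of statistics
\cite{huber,hajek}.

In this note, one identity replaces both estimates and the tracing of equality.
It writes a quadratic polynomial as a sum of squares, as in the textbook proof of
the Cauchy-Schwarz inequality, but it uses \emph{two} squares for each pair of
neighboring integers. The coefficients are then exactly the quantities in the
theorem, so nothing is left to estimate. Moreover, the two squares cannot vanish
together where the probability changes, so the inequality comes out strict. The
result, Lemma~\ref{lem}, is a strict form of the Hellinger bound just mentioned,
and we prove it from scratch. It also yields the other inequalities of
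\cite{nishiyama}, and shows that the discrete Stam inequality can be tightened,
which was left open there.

\section{Definition}
Let $Z$ be a random variable on $\mathbb{N}_0=\{0,1,2,\dots\}$ with probability
mass function (pmf) $p$. Write $\mu$ for its mean, $\sigma^2$ for its variance, and
$\|p\|_\infty=\max_i p(i)$. The condition $p(i)\to0$ imposed in \cite{nishiyama}
holds for every pmf.

\subsection{Discrete Fisher information (DFI)}
As in \cite{sanchez,nishiyama}, put
\[
I_d(p)\eqdef 4\sum_{i=0}^\infty\bigl(\sqrt{p(i)}-\sqrt{p(i+1)}\bigr)^2 .
\]
This is finite, and it is positive because a pmf on $\mathbb{N}_0$ is not constant.

\subsection{Entropy power}
Put $H(p)\eqdef-E[\log p(Z)]$ and $N_d(p)\eqdef e^{2H(p)}$. Both may equal
$+\infty$.

\section{Main Results}
\subsection{Inequalities for the DFI}
\begin{theorem}[Discrete Cram\'{e}r-Rao-type bound {\cite[Theorem 1]{nishiyama}}]
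\label{th_cr}
Every pmf $p$ on $\mathbb{N}_0$ with finite variance satisfies
\begin{align}
\label{eq_cr}
\biggl(\sigma^2+\frac12-\frac{(\mu+1)^2}{2}p(0)\biggr)I_d(p)
\geq\bigl(1-(\mu+1)p(0)\bigr)^2,
\end{align}
and equality holds exactly when $p(0)=1$.
\end{theorem}

Assuming finite variance loses nothing. If $\mu<\infty=\sigma^2$, the left side is
$+\infty$, and if $\mu=\infty$, it is undefined.

\begin{theorem}[Bound on the largest probability]
\label{th_max}
Every pmf $p$ on $\mathbb{N}_0$ satisfies
\begin{align}
\label{eq_max}
I_d(p)>\bigl(2\|p\|_\infty-p(0)\bigr)^2
\geq\|p\|_\infty^2+\bigl(\|p\|_\infty-p(0)\bigr)^2 .
\end{align}
Neither lower bound remains valid for all $p$ if $I_d(p)$ is multiplied by a
constant $\alpha<1$.
\end{theorem}

The comparison of the outer terms, with its optimality, is
\cite[Theorem 2]{nishiyama}.

\begin{prop}[Discrete Stam inequality]
\label{prop_stam}
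Every pmf $p$ on $\mathbb{N}_0$ satisfies
\begin{align}
\label{eq_stam}
N_d(p)I_d(p)>2 .
\end{align}
The infimum of the constants $\beta$ such that $\beta N_d(p)I_d(p)>1$ for all $p$
lies in $[\frac14,\frac12]$.
\end{prop}

This contains \cite[Proposition 1]{nishiyama}, which has the lower bound $1$ and
the interval $[e^{-2},1]$. Since $2p(0)-p(0)^2\geq0$, it also contains
\cite[Proposition 2]{nishiyama}, namely
$\frac12N_d(p)\bigl(I_d(p)+2p(0)-p(0)^2\bigr)>1$.

\subsection{Proofs of main results}
Given $h:\mathbb{N}_0\to\mathbb{R}$, always extended by $h(-1)=0$, put
\[
A\eqdef E\bigl[h(Z)-h(Z-1)\bigr],\qquad
B\eqdef\tfrac12E\bigl[h(Z)^2+h(Z-1)^2\bigr].
\]

\begin{lemma}
\label{lem}
If $0<B<\infty$, then $B\,I_d(p)>A^2$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem}}\\
Let $t=A/B$. For $i\geq0$, put $a=\sqrt{p(i)}$, $b=\sqrt{p(i+1)}$ and $x=t\,h(i)$
in the identity
\begin{align}
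\label{eq_squares}
\tfrac12\bigl(2(a-b)-xa\bigr)^2+\tfrac12\bigl(2(a-b)-xb\bigr)^2
=4(a-b)^2-2x(a^2-b^2)+\tfrac12x^2(a^2+b^2).
\end{align}
For some $i$ we have $a\neq b$. There the left side is positive, since $xa$ and
$xb$ cannot both equal the nonzero number $2(a-b)$. As $a^2=\Pr(Z=i)$ and
$b^2=\Pr(Z-1=i)$, summing over $i\geq0$ gives
\[
0<I_d(p)-2tA+t^2B=I_d(p)-A^2/B .
\]
All the series converge absolutely because $B<\infty$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{th_cr}}\\
If $p(0)=1$, both sides of (\ref{eq_cr}) are $0$. Otherwise take $h(i)=i-\mu$ for
$i\geq0$. The variable $Z-\mu-1$ has mean $-1$ and second moment $\sigma^2+1$, and
$h(Z-1)$ is obtained from it by changing the value $-(\mu+1)$ on $\{Z=0\}$ to $0$.
Therefore
\[
A=1-(\mu+1)p(0),\qquad B=\sigma^2+\frac12-\frac{(\mu+1)^2}{2}p(0).
\]
We have $B>0$ because $h(Z)-h(Z-1)=1$ on the event $\{Z\geq1\}$, which has positive
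probability. Lemma~\ref{lem} is now (\ref{eq_cr}) with strict inequality. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{th_max}}\\
Choose $m$ with $p(m)=\|p\|_\infty$. Take $h(i)=-1$ for $0\leq i<m$ and $h(i)=1$
for $i\geq m$. Then $A=2p(m)-p(0)$, also when $m=0$, and $\frac12\leq B\leq1$.
Lemma~\ref{lem} gives the first inequality in (\ref{eq_max}). The second holds
because $\|p\|_\infty$ and $\|p\|_\infty-p(0)$ are nonnegative.

For $p(i)=q(1-q)^i$ with $0<q<1$, both lower bounds equal $q^2$, while
\[
I_d(p)=4\bigl(1-\sqrt{1-q}\bigr)^2=\frac{4q^2}{(1+\sqrt{1-q})^2}.
\]
Letting $q\to0$ rules out every $\alpha<1$. \qed

\medskip
\noindent\textbf{Proof of Proposition \ref{prop_stam}}\\
We may assume $H(p)<\infty$. Take $h(i)=\Pr(Z\leq i)$. By Jensen's inequality,
\[
A=E[p(Z)]\geq\exp E[\log p(Z)]=e^{-H(p)} .
\]
Let $Z'$ be an independent copy of $Z$. Since $h^2\leq h$,
\[
0<2B\leq E[h(Z)+h(Z-1)]=\Pr(Z'\leq Z)+\Pr(Z'<Z)=1,
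\]
where the last step uses $\Pr(Z'<Z)=\Pr(Z'>Z)$. Lemma~\ref{lem} gives
$I_d(p)>2e^{-2H(p)}$, which is (\ref{eq_stam}). Thus $\beta=\frac12$ is admissible.
If $p(0)=1$, then $N_d(p)I_d(p)=4$, so every admissible $\beta$ exceeds $\frac14$.
\qed

\section{Examples}
Below, $A$ and $B$ belong to the test function $h(i)=i-\mu$, so that
(\ref{eq_cr}) reads $B\,I_d(p)\geq A^2$.

\subsection{Discrete uniform distribution}
\begin{itemize}
\item pmf: $p(i)=1/n$ on $\{0,\dots,n-1\}$, where $n\geq1$.
\item DFI: $I_d(p)=4/n$.
\item coefficients: $A=\frac{n-1}{2n}$ and $B=\frac{(n-1)(2n^2-n+3)}{24n}$.
\item equality in (\ref{eq_cr}): only for $n=1$.
\end{itemize}

\subsection{Geometric distribution}
\begin{itemize}
\item pmf: $p(i)=q(1-q)^i$, where $0<q\leq1$.
\item DFI: $I_d(p)=4q^2/(1+\sqrt{1-q})^2$.
\item coefficients: $A=0$ and $B=\frac{(1-q)(2-q)}{2q^2}$.
\item equality in (\ref{eq_cr}): only for $q=1$.
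\end{itemize}

\section{Conclusion}
Summing the identity (\ref{eq_squares}) with a linear test function proves
Nishiyama's Cram\'{e}r-Rao-type bound together with its equality case. A step
function gives the bound on the largest probability, and the distribution function
gives $N_d(p)I_d(p)>2$. The infimum of $N_d(p)I_d(p)$ over all pmfs on
$\mathbb{N}_0$ lies between $2$ and $4$; we have not determined its value.

\end{document}
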